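\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\VC}{\mathrm{VCdim}_{R,\gamma}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Radius-margin bounds for threshold networks with arbitrary weights:\\ the width exponents $3/2$ and $2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hyperplanes with margin $\gamma$ on data of radius $R$ have Vapnik-Chervonenkis (VC) dimension of order $R^2/\gamma^2$, however large the input dimension is. We find the corresponding law for networks of threshold neurons. The margin is the distance from the data to the decision boundary in the input space, and the weights are arbitrary real numbers. Once $R/\gamma$ exceeds a fixed power of the width $h$, the VC dimension with one hidden layer is $h^{3/2}R^2/\gamma^2$, up to factors polylogarithmic in $h$. With two hidden layers, or any larger fixed number, it is $h^{2-o(1)}R^2/\gamma^2$. The capacity at a given input margin is therefore not additive over neurons, and it separates one hidden layer from two. The main step shows that any robust decision of a network with one hidden layer can be recovered from very noisy linear measurements of its input.
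\end{abstract}

\section{Introduction}
The capacity of a support vector machine is governed by the ratio of the radius $R$ of the data to its distance $\gamma$ from the decision boundary \citep{vapnik}. The same two quantities make sense for a neural network, where $\gamma$ is the size of the smallest adversarial perturbation. It is natural to ask what the radius-margin bound becomes in that case.

Most capacity bounds for networks use other quantities. Counting parameters gives $O(W\log W)$ for threshold networks with $W$ weights \citep{baum}, which grows with the input dimension. Dimension-free bounds usually measure the margin at the output and divide it by a product of weight norms \citep{bartlett,neyshabur,golowich}. The radius-margin bounds proposed by \citet{sharma} have this form. That paper goes on to argue that the margin should be enlarged at the input, but does not bound the capacity in terms of the input margin. This question is our starting point.

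\citet{xu} and \citet{sokolic} use the input margin through covering numbers of the data, which are exponential in its dimension. \citet{wei} avoid this by requiring a margin at all layers together with norm bounds. Laws of robustness relate the size of a network to its stability on random high-dimensional data \citep{bubeck,shmalo,vonberg}. Work on robust memorization asks for the size needed to fit every separated data set \citep{kim}. The closest results concern intersections of $h$ halfspaces that each have a margin, for which the capacity is at most $hR^2/\gamma^2$ up to logarithms \citep{arriaga,gottlieb}. The second of these papers also studies the distance to the boundary of a polyhedron. In a general network, however, the hyperplanes of individual neurons may pass through data that is far from the decision boundary.

Our contributions are the following. First, we show that for one hidden layer of $h$ threshold neurons the coefficient of $R^2/\gamma^2$ is at most $h^{3/2}$ up to logarithms, with no assumption on the weights or on the distribution of the data. Second, we show that a plain vote of $h$ perceptrons attains this exponent. Third, we show that a second hidden layer raises the exponent to $2$, where it stays. The upper bounds come from a statement about robustness to random input noise. To our knowledge, the published literature determines neither exponent.

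\section{Preliminaries}
Let $\F_{h,P}$ be the class of functions $f:\R^d\to\R$ computed by feed-forward networks with $P$ hidden layers of at most $h$ neurons each and an affine output. The activation is $\sgn$, with $\sgn(0)=0$. All weights and biases are arbitrary, and so is $d$. Thus $\F_{h,1}$ consists of the functions
\begin{equation}\label{eq:net}
f(x)=c+\sum_{k=1}^h a_k\sgn(\ip{w_k}{x}+b_k).
\end{equation}
Vector norms are Euclidean unless marked otherwise, and $\Pi_U$ is the orthogonal projection onto $U$. The letter $g$ denotes a standard Gaussian variable or vector, and $C$ an absolute constant. Throughout, $h$ is larger than an absolute constant and $\lambda=\ln h$.

\medskip\noindent\textbf{Input margin}: The function $f$ has margin $\gamma$ at $(x,y)\in\R^d\times\{-1,1\}$ if $yf(x')>0$ whenever $\|x'-x\|<\gamma$.

\medskip\noindent\textbf{Radius-margin dimension}: $\VC(\F)$ is the largest number of points of norm at most $R$, in any dimension, on which every labelling is realized with margin $\gamma$ by some $f\in\F$.

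\medskip\noindent\textbf{Sample complexity}: This quantity is the VC dimension of a partial concept class \citep{alon}. Consider the distributions on the ball of radius $R$ on which some $f\in\F$ has margin $\gamma$. Learning them to error $\epsilon$ with confidence $1-\delta$ takes $\Theta\big((\VC(\F)+\log(1/\delta))/\epsilon\big)$ samples in the worst case \citep{adenali}.

\section{Radius-margin bounds}
We state the results here and prove them in the Appendix.

\begin{theorem}\label{th:1}
For all $R,\gamma>0$,
\[
\VC(\F_{h,1})\le h^{3/2}(\ln h)^C\,\frac{R^2}{\gamma^2}+h^C .
\]
\end{theorem}

\begin{theorem}\label{th:2}
If $R/\gamma\ge h^3$, then
\[
\VC(\F_{h,1})\ge \frac{h^{3/2}}{C(\ln h)^2}\,\frac{R^2}{\gamma^2}.
\]
This holds even when all output weights $a_k$ are equal.
\end{theorem}

These bounds have the following implications.
\begin{enumerate}
\item The input margin alone controls the capacity. The input dimension, the norms of the weights and the output margin do not appear.
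\item If every neuron had margin $\gamma$, the coefficient of $R^2/\gamma^2$ would be $O(h\log h)$, for example by Theorem~\ref{th:4} below. Requiring the margin only of the whole network costs a further factor $\sqrt h$, up to logarithms.
\item For $R/\gamma\ge h^C$ and constant confidence, the sample complexity is $h^{3/2}R^2/(\gamma^2\epsilon)$, up to factors polylogarithmic in $h$.
\end{enumerate}

\noindent\textbf{Effect of depth}: A second hidden layer adds only $O(h^2)$ weights, a number that depends on neither $d$ nor $\gamma$. It nevertheless multiplies the coefficient of $R^2/\gamma^2$ by $h^{1/2-o(1)}$.

\begin{theorem}\label{th:3}
If $P\ge2$ and $R/\gamma\ge h^3$, then
\[
h^2e^{-C\sqrt{\ln h}\,\ln\ln h}\,\frac{R^2}{\gamma^2}\le \VC(\F_{h,P})\le Ch^2\frac{R^2}{\gamma^2}+(hP)^C .
\]
\end{theorem}

The upper bound here is elementary. For the lower bound, the first layer stores Reed--Muller codewords in the Fourier domain. The second layer runs the classical local decoder along lines \citep[see][]{yekhanin}. Storing labels in the first layer also appears in \citet{magen}, with a general Lipschitz function as the decoder.

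Theorems~\ref{th:2} and~\ref{th:3} hold for ReLU networks as well. Our proof of Theorem~\ref{th:1} uses the jump of the activation and does not extend to them.

\subsection{Robustness to input noise}
Let $f$ be a function on $\R^h$ that is known to an observer. A \emph{measurement scheme of cost $Q$} for $f$ consists of a random matrix $A$ with $h$ columns and $\E\|A\|_F^2\le Q$, and a decision rule. The observer sees $A$ and $Az+g$. Whenever $f$ has margin $1$ at $(z,y)$, the rule must return $y$ with probability at least $0.9$. The matrix $A$ may not depend on $z$.

\begin{theorem}\label{th:4}
If every $f\in\F_{h,P}$ on $\R^h$ has a measurement scheme of cost $Q$, then $\VC(\F_{h,P})\le(6Q+1)R^2/\gamma^2+(hP)^C$.
\end{theorem}

Locating $z$ to within the margin costs $O(h^2)$. Our main technical result is that one hidden layer needs much less.

\begin{theorem}\label{th:5}
Every $f\in\F_{h,1}$ on $\R^h$ has a measurement scheme of cost $h^{3/2}(\ln h)^C$.
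\end{theorem}

\noindent\textbf{Origin of the exponent}: The jumps of a threshold network cannot cancel where independent hyperplanes meet. If $yf$ is positive around such a point, it must be large there, so an input margin produces an output margin somewhere in the ball. The observer finds such a point by sampling a fraction $1/K$ of the neurons, at cost about $(h/K)^2$. The neurons that remain uncertain then have total weight about $K$ times this output margin, apart from about $K$ heavy ones. Estimating their contribution costs about $hK^2$. The two costs balance at $K=h^{1/4}$.

\section{Conclusion}
For threshold networks with unrestricted weights, the radius-margin dimension grows as $h^{3/2}R^2/\gamma^2$ with one hidden layer and as $h^{2}R^2/\gamma^2$ with more, up to factors $h^{o(1)}$. For one hidden layer of ReLUs we know only that the exponent lies between $3/2$ and $2$. We have not optimized the additive term $h^C$, so the regime in which $R/\gamma$ is small compared with a power of $h$ also remains open.

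\appendix
\section*{Appendix}

\subsection*{Proof of Theorem \ref{th:1}}
\textbf{Proof}: Combine Theorems~\ref{th:4} and~\ref{th:5}. \qed

\subsection*{Proof of Theorem \ref{th:2}}
Both lower bounds use the same first layer. Let $r=2^b\le h$, and index the coordinates of $\R^r$ by $\mathbb F_2^b$.

\begin{lemma}\label{lem:store}
Let $c\in\{-1,1\}^r$ be a random word whose coordinates are uniform and $(2b+4)$-wise independent. Suppose that its restriction to a set $\mathcal J$ of $J\ge4$ coordinates is uniform. Let $1/h\le\Delta\le1$, $1\le\eta\le\sqrt r$, $R/\gamma\ge h^3$ and $N=\lfloor\eta^2R^2/(16\gamma^2)\rfloor$.

There are points $x_{ij}$ $(i\le N,\ j\in\mathcal J)$ of norm $R$, and at least $2^{NJ/2}$ labellings $(y_{ij})$, each with the following property. There are words $c^1,\dots,c^N$ in the support of $c$ with $c^i_j=y_{ij}$, a layer of $O(r\sqrt b/\Delta)$ neurons, and affine functions $o_u$ $(u\in\mathbb F_2^b)$ of its outputs, such that everywhere within distance $\gamma$ of $x_{ij}$,
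\[
o_u=c^i_{u+j}+\alpha_u+\beta_u,\qquad
\|\alpha\|_\infty\le2\Delta\sqrt b,\quad \|\beta\|\le8\eta,\quad \|\beta\|_\infty\le\frac{32\eta^2}{\Delta\sqrt r}.
\]
\end{lemma}

\noindent\textbf{Proof}: Let $\chi_u(k)=(-1)^{u\cdot k}$. The matrix $W_{uk}=\chi_u(k)/\sqrt r$ is symmetric and orthogonal. Obtain $v$ by rounding each coordinate of $Wc$ to a neighbouring multiple of $\Delta$, independently and without bias.

Put $l=b+2$ and $B=2\sqrt{2l}+1$. Limited independence gives $\E(Wc)_k^{2l}\le(2l)^l$, so $\|v\|_\infty\le B$ with probability at least $3/4$. By Hoeffding's inequality, $\|Wv-c\|_\infty\le2\Delta\sqrt b$ with probability at least $3/4$. Condition on both events. Then $\E vv^\top\preceq4I$ and $\|v\|^2\le4r$, and each pattern on $\mathcal J$ has probability at most $2^{1-J}$.

Take $N$ independent copies $(c^i,v^i)$. Since $N\ge2r^2$, Chebyshev's inequality in the Frobenius norm gives $\sum_iv^i(v^i)^\top\preceq8NI$ with probability at least $1/2$. Hence at least $2^{(J-1)N-1}\ge2^{NJ/2}$ labellings arise from copies that satisfy this inequality. Fix such copies.

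Let $x_{ij}=(Re_i/\sqrt2,\ R\chi_j/\sqrt{2r})\in\R^N\times\R^r$. For an input $(x',x'')$ put $\xi=(\sqrt2/R)\sum_ix'_iv^i$ and $s=(\sqrt{2r}/R)x''$. Within distance $\gamma$ of $x_{ij}$ we have $\|\xi-v^i\|\le\eta$ and $h\|s-\chi_j\|_\infty\le\Delta/8$. For each $k$, and each $\theta\in\Delta(\mathbb Z+\frac12)$ with $|\theta|\le B$, use the two neurons
\[
\sgn\big(\xi_k-\theta+h(1-s_k)\big),\qquad \sgn\big(\theta-\xi_k+h(1+s_k)\big).
\]
One of them outputs $1$. The other outputs $\chi_j(k)\sgn(v^i_k-\theta)$, unless $|\theta-v_k^i|\le|\xi_k-v^i_k|+\Delta/4$.

Add the two outputs, subtract $1$, multiply by $\Delta/2$ and sum over $\theta$. The result is $\chi_j(k)(v^i_k+\zeta_k)$, where $|\zeta_k|\le8|\xi_k-v^i_k|$, and $\zeta_k=0$ if $|\xi_k-v^i_k|<\Delta/4$. Thus $\|\zeta\|\le8\eta$ and $\|\zeta\|_1\le32\eta^2/\Delta$. Applying $W$ to these $r$ results gives $o_u=(Wv^i)_{u+j}+(W\zeta)_{u+j}$, which has the stated form. \qed

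\medskip
By the Sauer--Shelah lemma, any $2^{NJ/2}$ labellings of $NJ$ points shatter at least $NJ/10$ of them. So if the rest of the network recovers $c^i_j$ from $(o_u)$, then
\begin{equation}\label{eq:lower}
\VC\ge \frac{J\eta^2}{C}\,\frac{R^2}{\gamma^2}.
\end{equation}
For Theorem~\ref{th:2}, take $c$ uniform, $J=r$, $\Delta=1/(8\sqrt b)$ and $\eta^2=\Delta\sqrt r/128$. Then $|o_0-y_{ij}|\le1/2$, so $o_0$ can serve as the output. It gives all neurons the same weight. The width is $O(rb)$, so we may take $r$ of order $h/\ln h$, and \eqref{eq:lower} gives the theorem. \qed

\subsection*{Proof of Theorem \ref{th:3}}
\textbf{Proof}: For the upper bound take $A=\sqrt{10h}\,I$. The observer learns $z+g/\sqrt{10h}$. This point is at distance less than $1$ from $z$ with probability at least $0.9$, and the rule returns the sign of $f$ there. Theorem~\ref{th:4} applies with $Q=10h^2$.

For the lower bound it suffices to take $P=2$. Let $n=\lceil\sqrt\lambda\,\rceil$, let $q$ be the largest power of two with $q^{n+3}\le h$, and let $r=q^n=2^b$. Then $q=e^{\Theta(\sqrt\lambda)}$ and $r\ge he^{-O(\sqrt\lambda)}$. Identify $\mathbb F_2^b$ with $\mathbb F_q^n$ as an additive group.

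Let $p$ be a uniformly random polynomial on $\mathbb F_q^n$ of total degree at most $q-2$. Put $c_u=(-1)^{\mathrm{Tr}\,p(u)}$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. Any $q-1$ values can be interpolated, so $c$ is $(q-1)$-wise independent. It is uniform on an information set of size $J=\binom{q-2+n}{n}\ge r/n^n$. The values of $p$ sum to zero on every line. Therefore, for every line $\ell$ through the origin,
\[
c_j=\prod_{u\in\ell\setminus\{0\}}c_{u+j}.
\]

Apply Lemma~\ref{lem:store} with $\Delta=q^{-2}$ and $\eta=\sqrt r/(64q)$. The first layer has $O(rq^2\sqrt b)\le h$ neurons. Call $\ell$ bad if $|\sum_{u\in\ell\setminus\{0\}}\beta_u|>1/4$. The sets $\ell\setminus\{0\}$ are disjoint, so by Cauchy--Schwarz at most $16q\|\beta\|^2\le r/(4q)$ lines are bad. This is at most a quarter of all lines through the origin.

On every other line, $\sum_{u\in\ell\setminus\{0\}}o_u$ is within $1/2$ of the odd integer $\sum_{u\in\ell\setminus\{0\}}c^i_{u+j}$, which determines the product $c^i_j$. A step function with values in $[-1,1]$ and $q-1$ jumps at even integers reads off this product. These step functions use $r-1$ neurons in total, and their sum has sign $c^i_j$. Now \eqref{eq:lower} applies, with $J\eta^2\ge h^2e^{-O(\sqrt\lambda\ln\lambda)}$. \qed

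\medskip
Both constructions tolerate any output in $[-1,1]$ from a neuron whose argument lies within $\Delta/8$ of zero. Each neuron can thus be replaced by a ramp made of two ReLUs. The next proof also applies to ReLU networks without change.

\subsection*{Proof of Theorem \ref{th:4}}
\textbf{Proof}: We first pass to a finite family of networks on $\R^h$. The statement that $f$ has margin $3\gamma/4$ at $(z,y)$ is a first-order formula in $z$ and the weights. It has one block of $(hP)^{O(1)}$ quantified real variables, namely the perturbed input and the neuron outputs, and $(hP)^{O(1)}$ atoms of degree at most two. A class defined by such a formula has VC dimension $(hP)^{O(1)}$ \citep{goldberg}.

Take a $\gamma/4$-net of the ball of radius $R$ in $\R^h$, of size at most $(1+8R/\gamma)^h$. Group the networks according to the labelled net points at which they have margin $3\gamma/4$. Let $\mathcal G$ contain one representative of each group. By the Sauer--Shelah lemma,
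\[
3\ln|\mathcal G|\le(hP)^{O(1)}\ln(2+8R/\gamma)\le R^2/\gamma^2+(hP)^C .
\]
Wherever in the ball a network has margin $\gamma$, its representative has margin $\gamma/2$. Rescale so that $\gamma=2$.

Let $x_1,\dots,x_m\in\R^d$ be shattered. By padding we may assume $d\ge h$. Let $Y$ be a uniform labelling. The network realizing $Y$ can be written as $x\mapsto f(Ux)$, where $U$ has $h$ orthonormal rows. Since $U$ maps balls onto balls of the same radius, $f$ has margin $2$ at each $(Ux_i,Y_i)$. Its representative $\bar f\in\mathcal G$ has margin $1$ there.

We perturb the weights, as in PAC-Bayesian margin bounds \citep{langford}. Draw $A$ from the scheme for $\bar f$, and let $B=AU+G/R$ with $G$ a standard Gaussian matrix. Comparing $B$ with $G/R$ in relative entropy bounds the mutual information:
\[
I(Y;\bar f,A,B)\le\ln|\mathcal G|+\tfrac12R^2\,\E\|AU\|_F^2\le\ln|\mathcal G|+\tfrac12QR^2 .
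\]
The vector $Bx_i$ equals $AUx_i$ plus Gaussian noise of variance $\|x_i\|^2/R^2\le1$ per coordinate. Adding independent noise and running the decision rule recovers each $Y_i$ with probability at least $0.9$. By Fano's inequality the mutual information is at least $m/3$. Hence $m\le3\ln|\mathcal G|+6QR^2/\gamma^2$. \qed

\subsection*{Proof of Theorem \ref{th:5}}
By merging neurons and changing signs in \eqref{eq:net}, we may assume that the hyperplanes are distinct, $\|w_k\|=1$ and $a_k>0$. Suppose that $f$ has margin $1$ at $(z,y)$. Put
\[
K=h^{1/4},\qquad \tau_m=\frac1{100\sqrt m}\quad(m=1,2,4,\dots).
\]
To \emph{measure} a unit vector $n$ with noise $t$ is to observe $\ip nz+tg$, which costs $t^{-2}$. A quantity is \emph{known} if the observer can compute it. The notation $\tO$ hides a fixed power of $\lambda$, and \emph{negligible} means $h^{-\omega(1)}$. We often use the fact that a Gaussian variable exceeds a constant multiple of $\lambda$ standard deviations only with negligible probability.

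\begin{lemma}[Jumps do not cancel]\label{lem:jump}
Suppose that $yf>0$ near a point $v$. Let $I$ be a set of neurons whose hyperplanes contain $v$ and whose normals are linearly independent. Then, with $\kappa=\lceil\log_22h\rceil$,
\[
yf(v)\ge\frac1{32\kappa^2}\sum_{i\in I}a_i .
\]
\end{lemma}

\noindent\textbf{Proof}: Consider only neurons whose hyperplanes contain $v$, and put $\psi(u)=\sum_ka_k\sgn\ip{w_k}u$. For small $u$ we have $f(v+u)=f(v)+\psi(u)$. Since $\psi$ is odd, $yf(v)\ge\sup|\psi|$.

For a subspace $V$, let $\psi_V$ be the part of the sum with $w_k\in V$. For generic $u'\in V^\perp$ and small $t>0$, we have $2\psi_V(u)=\psi(u'+tu)+\psi(-u'+tu)$. Thus $yf(v)\ge\sup|\psi_V|$.

Expand each $w_k$ in the span of $(w_i)_{i\in I}$ as $\sum_{i\in I_k}c_{ki}w_i$, with all $c_{ki}\ne0$. Let $I'$ be a uniformly random subset of $I$. Given $i\in I'$, the probability that $I'$ contains some $I_k$ with $|I_k|>\kappa$ is at most $h2^{-\kappa}\le1/2$. So some $I'$ contains no such $I_k$ and has $\sum_{I'}a_i\ge\frac14\sum_Ia_i$. Let $V$ be the span of its normals.

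Order $I'$ by independent uniform variables $\theta_i\in[0,1]$. Choose $u$ so that the numbers $\ip{w_i}u$ have prescribed signs $s_i$ and magnitudes that increase very fast in this order. Then $\psi_V(u)=\sum_is_iG_i$, where $G_i$ is the sum of $a_k\sgn(c_{ki})$ over those $I_k\subseteq I'$ whose last element is $i$. Hence $\sup|\psi_V|\ge\sum_i\E|G_i|$. Moreover,
\[
q_i(t):=\E[G_i\mid\theta_i=t]=\sum_{k:\ i\in I_k\subseteq I'}a_k\sgn(c_{ki})\,t^{|I_k|-1}.
\]
This polynomial has degree less than $\kappa$, and $q_i(0)=a_i$ because the hyperplanes are distinct. Markov's polynomial inequality gives $\max|q_i'|\le2\kappa^2\max|q_i|$ on $[0,1]$. So $|q_i|\ge a_i/2$ on an interval of length $1/(4\kappa^2)$, and $\E|G_i|\ge a_i/(8\kappa^2)$. \qed

\medskip
The next lemma plays the role of the isotropic position of \citet{forster}, but uses only orthogonal projections.

\begin{lemma}\label{lem:frame}
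Given at most $h$ unit vectors $w_k$, there is a subspace $U$ of dimension at most $9\lambda h/K$ with the following property. Put $\delta_k=\|\Pi_{U^\perp}w_k\|$ and $n_k=\Pi_{U^\perp}w_k/\delta_k$. Then $\sum_{k:\,\delta_k>h^{-4}}n_kn_k^\top\preceq KI$.
\end{lemma}

\noindent\textbf{Proof}: Start with $U=0$. While the inequality fails in a unit direction $e\perp U$, add $e$ to $U$. This multiplies $\delta_k^2$ by $1-\ip{n_k}e^2$, so it lowers $\sum_k\ln\max(\delta_k^2,h^{-9})$ by at least $K$. That sum stays in $[-9\lambda h,0]$. \qed

\begin{lemma}[Localization]\label{lem:local}
One can choose, at random and without reference to $z$, measurements of expected cost $\tO(h^{3/2})$, a subspace $X$, and at most $h$ unit vectors $n_k\in X$ with
\begin{equation}\label{eq:frame}
\sum_kn_kn_k^\top\preceq KI,
\end{equation}
such that the following holds. From the outcomes the observer computes a network $f'(x)=c'+\sum_ka_k'\sgn d_k(x)$ on $X$, where $a'_k>0$ and $d_k(x)=\ip{n_k}x+b_k'$. With probability $1-o(1)$, every $x\in X$ with $\|x-\Pi_Xz\|\le1/2$ satisfies $yf'(x)\ge\lambda^{-3}$ and
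\begin{equation}\label{eq:count}
\#\{k:\ a'_k>1/m,\ |d_k(x)|\le\tau_m\}\le\lambda^5Km\qquad(m=1,2,4,\dots).
\end{equation}
\end{lemma}

\noindent\textbf{Proof}: We keep a \emph{current point} and an affine \emph{slice} through it, initially $z$ and $\R^h$. The component of the current point orthogonal to the slice is always known. Its component along the slice is that of $z$. On the slice, each neuron is a known constant or the sign of a known affine function, which we scale to have a unit normal.

To \emph{reveal} a subspace $U$ of directions of the slice, measure an orthonormal basis of $U$ with noise $t_*=h^{-3/8}\lambda^{-2}$. This yields $\Pi_U(z+t_*g)$. Move the current point by $t_*\Pi_Ug$, and remove $U$ from the directions of the slice. The cost is $\dim U/t_*^2$. If $\dim U\le9\lambda h^{3/4}$, the move has length $o(1)$ with probability $1-o(1)$.

To \emph{flatten}, apply Lemma~\ref{lem:frame} to the current unit normals and reveal $U$. If $\delta_k\le h^{-4}$, the affine function of neuron $k$ at the new point is Gaussian with standard deviation at least $t_*/2$. With probability $1-O(h^{-3})$ it exceeds $2h^{-4}$ in absolute value. The neuron is then constant within distance $1$ on the new slice. Its sign is known if $\delta_k=0$, and otherwise is found by measuring its new unit normal with noise $1/\lambda$. We absorb these neurons into the bias. The remaining normals satisfy \eqref{eq:frame}.

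\emph{Sampling.} Flatten once. For the rest of this proof, $n_k$ denotes the normals at this stage, and $d_k$ the values of the affine functions at this current point. The span of a set of neurons means the span of their $n_k$. Let $G_1$ be the set of remaining neurons. For $i\le\lceil2\lambda\rceil$, let $S_i$ contain each member of $G_i$ independently with probability $p=1/(4K)$, and put
\[
G_{i+1}=\{k\in G_i:\ \mathrm{dist}(n_k,\mathrm{span}\,S_i)<1/2\}.
\]
By \eqref{eq:frame}, $\frac34|G_{i+1}|\le K|S_i|$, so $\E|G_{i+1}|\le\E|G_i|/3$. Hence $\E\sum_i|S_i|\le h^{3/4}$. With probability $1-o(1)$ this sum is at most $\lambda h^{3/4}$ and the last set $G_{i+1}$ is empty.

Reveal the span of $\bigcup_iS_i$, using a Gaussian vector $g$ independent of the samples. Put $\zeta_k=d_k+t_*\ip{n_k}g$ for all $k$. For a sampled neuron, $\zeta_k$ is the known value of its affine function at the new current point.

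Say that $k$ is \emph{$m$-close to} a set $S$ if $\delta=\mathrm{dist}(n_k,\mathrm{span}(S\setminus\{k\}))$ is positive and $|\zeta_k|\le6\tau_m\delta$. This property survives when $S$ shrinks. Let $\theta_{i,m}$ be the $2m$-th largest weight among the members of $S_i$ that are $m$-close to $S_i$, or $0$ if there are fewer than $2m$.

We now use the leave-one-out argument of \citet{gartner}. Say that $k\in G_i$ \emph{qualifies} if it is $m$-close to $S_i$, and fewer than $2m$ neurons $j\in S_i\setminus\{k\}$ with $a_j\ge a_k$ are $m$-close to $S_i\setminus\{k\}$. At most $2m$ members of $S_i$ qualify, as one sees by considering the lightest of them. Whether $k$ qualifies does not depend on whether $k\in S_i$. So the expected number of qualifying neurons is at most $2m/p=8Km$. By Markov's inequality, with probability $1-o(1)$, for all $i$ and all $m\le h$,
\begin{equation}\label{eq:sample}
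\#\{k\in G_i\setminus S_i:\ k\text{ is $m$-close to }S_i,\ a_k>\theta_{i,m}\}\le\lambda^3Km .
\end{equation}

\emph{Moving onto hyperplanes.} Let $\rho_0$ be the least nonzero value of $|f|$, and let $\rho=\max(\rho_0,\max_{i,m}m\theta_{i,m})$. If $\rho=\rho_0$, do not move. Otherwise let $(i,m)$ attain the maximum, and take the $2m$ heaviest members of $S_i$ that are $m$-close to $S_i$. For each of them there is a known vector $u_k\in\mathrm{span}\,S_i$, orthogonal to the other normals of $S_i$, with $\ip{n_k}{u_k}=-\zeta_k$ and $\|u_k\|\le6\tau_m$.

Choose signs so that $\|\sum\pm u_k\|^2\le\sum\|u_k\|^2<0.01$. After reversing all signs if necessary, at least $m$ of them are positive. Move the current point, together with the slice, by $\sum\pm u_k$. The whole slice now lies on $m$ hyperplanes with independent normals and total weight at least $\rho$.

Flatten once more. Let $X$ be the space of directions of the final slice, and let $f'$ be the resulting network divided by $\rho$. The points $x$ in the statement correspond to points at distance less than $1$ from $z$. So $yf'(x)\ge\lambda^{-3}$, by Lemma~\ref{lem:jump} or by the definition of $\rho_0$.

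\emph{Counting.} We may assume $m\le h^{3/4}$, since otherwise \eqref{eq:count} is trivial. Then $|\zeta_k-d_k|\le\lambda t_*\le\tau_m$ for all $k$. Let $w$ be the displacement from the current point after the first flattening to the point corresponding to $x$, so that $\|w\|\le1$. Rescaling to unit normals only enlarges the affine functions. A neuron counted in \eqref{eq:count} therefore has $|d_k+\ip{n_k}w|\le\tau_m$.

By \eqref{eq:frame}, at most $K/\tau_m^2$ neurons have $|\ip{n_k}w|>\tau_m$. Any other counted neuron has $|\zeta_k|\le3\tau_m$ and lies in some $G_i\setminus G_{i+1}$. It is then outside $S_i$ and $m$-close to $S_i$, and $a_k>\rho/m\ge\theta_{i,m}$. Summing \eqref{eq:sample} over $i$ proves \eqref{eq:count}. \qed

\medskip
Assume from now on that the conclusion of Lemma~\ref{lem:local} holds. We work in $X$, drop the primes, and write $z$ for $\Pi_Xz$. It remains to estimate an average of $f$ near $z$. Put
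\[
\eps=\lambda^{-C_1},\qquad M=K^2/\eps^2,\qquad \sigma^2=\eps/K,
\]
where the constant $C_1$ is chosen last. The powers hidden in $\tO$ do not depend on $C_1$. A \emph{snapshot} is an observation of $z+g/\sqrt M$, which costs at most $hM$. We use four independent snapshots.

Delete the neurons with $a_k\le h^{-2}$, which changes $f$ by at most $1/h$. Call a neuron \emph{heavy} if $a_k>1$, and \emph{light} otherwise. The \emph{class} of a light neuron is the power of two $m$ with $1/m<a_k\le2/m$. There are $O(\lambda)$ possible classes.

\medskip\noindent\textbf{Step 1: the heavy neurons.}
Let $H$ be the set of heavy neurons with $|d_k|\le\tau_1/2$ at the first snapshot, and let $E$ be the span of their normals. By \eqref{eq:count}, $\dim E=\tO(K)$. Put $r=\tau_1/10$, and let $\mathcal B$ be the ball of radius $4r$ about $z$. The other heavy neurons have known constant signs on $\mathcal B$. So on $\mathcal B$ we can write
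\[
f(x)=F(\Pi_Ex)+L(x),
\]
where $F$ is a known function and $L$ is the sum over the light neurons.

A neuron of class $m$ changes its output between $z$ and $x\in\mathcal B$ only if $|d_k(z)|\le\tau_m$ or $|\ip{n_k}{x-z}|\ge\tau_m$. By \eqref{eq:frame} and \eqref{eq:count}, there are $\tO(Km)$ such neurons. Hence $L$ varies on $\mathcal B$ by at most a known number $D=\tO(K)$.

Let $x_0$ be the projection of the second snapshot onto $E$. It is within $o(1)$ of $\Pi_Ez$, so it is the projection of a point $z_0\in\mathcal B$. Clip $F$ to the interval $[F(x_0)-D,F(x_0)+D]$. At a point $x\in\mathcal B$ where this lowers $yF$, the new value of $y(F+L)$ is $yF(x_0)+D+yL(x)\ge yf(z_0)$. So, with $F$ now denoting the clipped function,
\begin{equation}\label{eq:pos}
y\big(F(\Pi_Ex)+L(x)\big)\ge\lambda^{-3}-1/h\qquad(x\in\mathcal B).
\end{equation}

For $x\in E$ let $F_s(x)=\E F(x+\sqrt s\,g)$, and put $s_0=\sigma^2+1/M$. Let $x^*$ minimize $F_{s_0}(x)+2D\|x-x_0\|^2/r^2$. Then $\|x^*-x_0\|\le r$ and $\|\nabla F_{s_0}(x^*)\|\le4D/r$.

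Let $\hat z=z+g/\sqrt M$ be the third snapshot, and set $z_1=z+x^*-\Pi_E\hat z$. The shift $z_1-z$ is known and has length at most $2r$. Also $\Pi_Ez_1=x^*-\Pi_Eg/\sqrt M$, so $F_{\sigma^2}(\Pi_Ez_1)$ has the known mean $F_{s_0}(x^*)$.

To bound its variance, expand $F(x^*+\sqrt{s_0}\,\cdot)$ in Hermite polynomials, and let $W_q$ be the squared norm of the part of degree $q$. The variance equals $\sum_{q\ge1}(Ms_0)^{-q}W_q$. Here $W_1=s_0\|\nabla F_{s_0}(x^*)\|^2$ and $\sum_{q\ge1}W_q\le D^2$. Therefore
\begin{equation}\label{eq:heavy}
\E\big(F_{\sigma^2}(\Pi_Ez_1)-F_{s_0}(x^*)\big)^2\le\frac{16D^2}{r^2M}+\frac{D^2}{(M\sigma^2)^2}=\tO(\eps^2).
\end{equation}

\medskip\noindent\textbf{Step 2: smoothing the light neurons.}
From now on $k$ and $j$ range over light neurons, and $d_k=d_k(z_1)$. For $k$ of class $m$, put $\alpha_k=\eps/(Km)$. Call $k$ \emph{coarse} if $m\le M/\lambda^3$, and \emph{fine} otherwise.

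For coarse $k$, let $\chi_k\in\{0,1\}$ indicate whether the estimate of $d_k$ from the fourth snapshot is at most $\tau_m/2$ in absolute value. For fine $k$, let $\chi_k=\Pr(|d_k+\tau_mg/\lambda|\le\tau_m/2)$, which is not known. In both cases $\chi_k$ is negligible if $|d_k|>\tau_m$, and $1-\chi_k$ is negligible if $|d_k|\le\tau_m/4$. Define
\begin{gather*}
\Sigma_1=\sum_{k\text{ coarse}}\alpha_k\chi_k(\Pi_{E^\perp}n_k)(\Pi_{E^\perp}n_k)^\top,\qquad
\Sigma_2=\sum_{k\text{ fine}}\alpha_k\chi_kn_kn_k^\top,\\
\Sigma=\Sigma_1+\Sigma_2+(\sigma^2\Pi_E-\Pi_E\Sigma_2\Pi_E).
\end{gather*}
By \eqref{eq:frame}, $\Sigma_2\preceq(\eps\lambda^3/M)I\preceq I/M$. So all three summands of $\Sigma$ are positive semidefinite. We have $\Pi_E\Sigma\Pi_E=\sigma^2\Pi_E$, and \eqref{eq:count} gives $\tr\Sigma=\tO(\eps)$. For large $C_1$, a Gaussian point with mean $z_1$ and covariance $\Sigma$ thus leaves $\mathcal B$ with negligible probability.

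Put $\Phi(d,s)=\E\sgn(d+\sqrt s\,g)$ and $s_k=n_k^\top\Sigma n_k$. The function in \eqref{eq:pos} varies by at most $2D+2h$ on all of $X$. Averaging it over this Gaussian gives
\begin{equation}\label{eq:target}
y\Big(F_{\sigma^2}(\Pi_Ez_1)+\sum_ka_k\Phi(d_k,s_k)\Big)\ge\tfrac12\lambda^{-3}.
\end{equation}

We next replace $s_k$ by $\tilde s_k=\beta_k+\nu_k$, where
\[
\nu_k=\sum_{j\text{ fine},\ j\ne k}\alpha_j\chi_j\ip{n_j}{n_k}^2,\qquad
\beta_k=n_k^\top(\Sigma_1+\sigma^2\Pi_E)n_k+
\begin{cases}\alpha_k(1-\chi_k)&k\text{ coarse},\\ \alpha_k&k\text{ fine}.\end{cases}
\]
The number $\beta_k$ is known, and $\alpha_k/2\le\beta_k\le1$. For coarse $k$ with $\chi_k=1$, the lower bound follows from $\beta_k\ge\alpha_k\|\Pi_{E^\perp}n_k\|^4+\sigma^2\|\Pi_En_k\|^2$ and $\sigma^2\ge\alpha_k$. Since $s_k\ge(\sigma^2-1/M)\|\Pi_En_k\|^2$, we also have
\begin{equation}\label{eq:diff}
0\le\tilde s_k-s_k=\alpha_k(1-\chi_k)+n_k^\top\Pi_E\Sigma_2\Pi_En_k\le\alpha_k(1-\chi_k)+\frac{2\eps}Ks_k .
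\end{equation}

Call a neuron of class $m$ \emph{active} if $|d_k|\le\max(\tau_m,2\lambda^3\sqrt{\tilde s_k})$. By \eqref{eq:diff}, an active neuron has $|d_k|\le\tau_m$ or $s_k\ge\tau_m^2/(16\lambda^6)$. Since $\sum_ks_k\le K\tr\Sigma\le K$, class $m$ contains $\tO(Km)$ active neurons.

For inactive $k$, the difference $\Phi(d_k,\tilde s_k)-\Phi(d_k,s_k)$ is negligible. For active $k$ it is $O(\eps/K)$. To see this, use \eqref{eq:diff} and $|\partial_s\Phi(d,s)|\le C/(s+d^2)$, and treat the cases $|d_k|\le\tau_m/4$ and $|d_k|>\tau_m/4$ separately. Summing over the classes,
\begin{equation}\label{eq:bias}
\sum_ka_k\big|\Phi(d_k,\tilde s_k)-\Phi(d_k,s_k)\big|=\tO(\eps).
\end{equation}

\medskip\noindent\textbf{Step 3: probing one neuron.}
A \emph{probe} of $k$ at scale $t$ measures $n_k$ with noise $t$. In addition, for every other normal $n_j$ and every possible class $m$, it measures $n_j$ with noise $\tau_m/\lambda$ a Poisson number of times, with mean
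\[
\frac{\lambda^2\eps\ip{n_j}{n_k}^2}{Kmt^2}.
\]
This design depends only on the normals. By \eqref{eq:frame}, its expected cost is $\tO(t^{-2})$.

From a probe the observer computes $\xi=d_k+tg$. For each fine $j\ne k$, it also takes the measurements made for the actual class $m$ of $j$, and counts those whose estimate of $d_j$ is at most $\tau_m/2$ in absolute value. The total count $N$ is Poisson with mean $\lambda^2\nu_k/t^2$, and it is independent of $\xi$. For a known $b\ge t^2$ put
\[
\widehat\Phi_b=\frac2\pi\int_0^{\lambda/t}\sin(\omega\xi)\Big(1-\frac{t^2\omega^2}{2\lambda^2}\Big)^Ne^{-\omega^2(b-t^2)/2}\,\frac{d\omega}\omega .
\]
The factor multiplying $\sin(\omega\xi)/\omega$ is nonincreasing and lies in $[0,1]$. By the second mean value theorem, $|\widehat\Phi_b|\le2$.

The $N$-th power has mean $e^{-\omega^2\nu_k/2}$; this is the Poisson estimator of an exponential \citep{beskos}. The sine has mean $\sin(\omega d_k)e^{-\omega^2t^2/2}$. Since $\Phi(d,s)=\frac2\pi\int_0^\infty\sin(\omega d)e^{-\omega^2s/2}\,d\omega/\omega$, the mean of $\widehat\Phi_b$ is $\Phi(d_k,b+\nu_k)$ up to a negligible error.

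Say that the probe reports \emph{far} if $|\xi|>\lambda^2t\sqrt{1+N/\lambda^2}$. Except with negligible probability, $|\xi-d_k|\le\lambda t$, and $t^2(1+N/\lambda^2)$ is within a factor $2$ of $t^2+\nu_k$. In that case:
\begin{itemize}
\item[(a)] if the probe reports far, then $\Phi(d_k,b+\nu_k)-\sgn\xi$ is negligible for all $b\le4t^2$;
\item[(b)] if $|d_k|>\lambda^3\sqrt{t^2+\nu_k}$, then the probe reports far.
\end{itemize}

\medskip\noindent\textbf{Step 4: summing over neurons and scales.}
We use a multilevel estimator in the sense of \citet{giles}. The scales are the numbers $t=2^i/\sqrt M$, $i\in\mathbb Z$, that lie in $[h^{-2},1]$. For every normal and every scale $t\ge M^{-1/2}$, take $Mt^2$ probes and one further test probe. For $t<M^{-1/2}$, take one probe and one test probe with probability $Mt^2$, and otherwise nothing. All these choices are independent, and none refers to $z$. Their total expected cost is $\tO(hM)$.

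Let $t_k$ be the largest scale with $t_k^2\le\beta_k$. If $t_k\ge M^{-1/2}$, regard $\Phi(d_k,\tilde s_k)$ as a single base term at scale $t_k$. Otherwise write it as a base term at scale $M^{-1/2}$ plus difference terms:
\[
\Phi(d_k,M^{-1}+\nu_k)+\sum_{t_k\le t<M^{-1/2}}\Big[\Phi\big(d_k,\max(\beta_k,t^2)+\nu_k\big)-\Phi\big(d_k,4t^2+\nu_k\big)\Big].
\]

Estimate a base term by the average of $\widehat\Phi_b$ over its $Mt^2$ probes. If its test probe reports far, use the value $\sgn\xi$ of the test probe instead. Estimate a difference term by the corresponding difference of values $\widehat\Phi_b$, divided by $Mt^2$. If its probes are absent, or its test probe reports far, use $0$ instead.

Given the snapshots, these estimates are independent. By (a), each has negligible bias and variance $O(1/(Mt^2))$. By (b), the variance is negligible unless $|d_k|\le\lambda^3\sqrt{t^2+\nu_k}$. We multiply the estimates by $a_k$, add them, and bound the variance class by class.

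Every scale used for $k$ has $t^2\ge\alpha_k/8$. So the active neurons of class $m$ contribute at most
\[
\tO(Km)\cdot\frac1{m^2}\cdot\frac{Km}{\eps M}=\tO(\eps).
\]
For an inactive neuron, a variance that is not negligible requires $t\ge\tau_m/(2\lambda^3)$ and $t^2>\beta_k$. The second condition forces $t\le M^{-1/2}$, and the first then gives $1/m=\tO(1/M)$. So the inactive neurons of class $m$ contribute at most
\[
h\cdot\frac1{m^2}\cdot\frac{\tO(m)}M=\tO(h/M^2)=\tO(\eps^4).
\]
The resulting estimate of $\sum_ka_k\Phi(d_k,\tilde s_k)$ thus has mean squared error $\tO(\eps)$.

The observer adds $F_{s_0}(x^*)$ to this estimate and returns the sign. By \eqref{eq:heavy}, \eqref{eq:bias} and Chebyshev's inequality, with probability $1-o(1)$ the result is within $\tO(\sqrt\eps)$ of the expression in parentheses in \eqref{eq:target}. For large $C_1$ this is less than $\lambda^{-3}/2$, so the sign is $y$. Every measurement was chosen independently of $z$ and of all outcomes. The total expected cost is $\tO(h^{3/2}+hM)\le h^{3/2}\lambda^C$. \qed

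\end{document}
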